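# CONVEX FUNCTIONS WITH FEW POINTS OF SECOND ORDER DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a closed subspace of infinite codimension in a separable Hilbert space, we construct a convex $C^1$ function which is second order differentiable at only countably many points of each coset. We also show that every continuous convex integral functional on $L^2[0,1]$ is second order differentiable on a set of logarithmic dimension at least $d$ in some $d$-dimensional affine subspace, and that this bound is best possible.

## 1. Introduction

By Alexandrov's theorem [1], the set $D_f^2$ of points at which a convex function $f$ on $\mathbb R^d$ has a second order expansion is of full measure. Borwein and Noll [4] asked what remains of this in a separable Hilbert space $H$. They proved that $D_f^2$ is dense for continuous convex integral functionals, and that it is not null in the sense of Aronszajn [3] for continuous convex functions $\sum f_n(x_n)$ on $l_2$. They conjectured that the larger set $L_f$ of Lipschitz smooth points is never Aronszajn null.

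These sets were studied further by Matoušková and Zajíček [9]. The conjecture is false: Matoušek and Matoušková [8] found an equivalent norm on $l_2$ whose points of Fréchet differentiability already form an Aronszajn null set. Density, on the other hand, holds for every continuous convex function on $H$, by a recent theorem of Wang [13]. So $D_f^2$ is always dense and may be null. Our subject is how much smaller than null it can be.

Our first result replaces null sets by countable sets. Let $Y\subset H$ be a closed subspace, or more generally an operator range, of infinite codimension. We construct a convex $C^1$ function $f$, uniformly close to $\frac12\|\cdot\|^2$, such that $L_f$ meets *every* coset of $Y$ in a countable set. In fact the reciprocals of the Lipschitz-smooth constants have a bounded sum over each coset, and our bound is asymptotically sharp. This cannot be obtained from a failure of first order differentiability, as in [8] and [4, §4]. The Fréchet differentiability points are residual [10], so by the Kuratowski–Ulam theorem they are residual on most lines of any given direction.

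Our second result treats all finite dimensional affine subspaces at once. We construct a convex $C^1$ integral functional on $L^2[0,1]$ for which $L_f$ meets every $d$-dimensional affine subspace in a set of logarithmic dimension at most $d$. It also meets every finite dimensional $C^{1,\alpha}$ submanifold in a set of Hausdorff dimension zero.

Our third result shows that this example is extremal in its class. For *every* continuous convex integral functional on $L^2[0,1]$, some $d$-dimensional affine subspace meets $D_f^2$ in a set of logarithmic dimension at least $d$. For these functionals, then, the exponent $d$ of Alexandrov's theorem survives on the logarithmic scale. We do not know whether this lower bound extends to all continuous convex functions.

In §2 we introduce a constant which controls ordinary and generalized second derivatives together. The two examples occupy §§3 and 4. Section 5 contains an embedding theorem for a random Cantor set, from which the lower bound is derived in §6. In §7 we draw the consequences for Sard's theorem.

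Throughout, $H$ is a real, separable, infinite dimensional Hilbert space, and $|A|$ is the Lebesgue measure of $A$. Other notation follows [4].

## 2. The lower second order constant

Let $f:H\to\mathbb R$ be continuous and convex. For $y\in\partial f(x)$ and $t\ne0$ put
$$\Delta_{f,x,y,t}(h)=\frac{f(x+th)-f(x)-t\langle y,h\rangle}{t^2}.$$
We write $x\in D_f^2$ if, for some such $y$ and some bounded symmetric operator $T$, these functions converge pointwise to $\frac12\langle Th,h\rangle$ as $t\to0$. We write $x\in GD_f^2$ if they converge to such a limit in the sense of Mosco. Of Mosco convergence we need only that for each $h$ there are $h_t\to h$ in norm with $\limsup\Delta_{f,x,y,t}(h_t)\le\frac12\langle Th,h\rangle$.

The Lipschitz-smooth constant of [4, Definition 7.2] is
$$c(f,x)=\inf_{y\in\partial f(x)}\ \limsup_{h\to0}\frac{f(x+h)-f(x)-\langle y,h\rangle}{\|h\|^2},$$
and $L_f=\{x:c(f,x)<\infty\}$. By [4, Proposition 2.2], $D_f^2\subset L_f$.

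**Definition 2.1.** For a Gâteaux differentiable continuous convex function $f$, the *lower second order constant* at $x$ is
$$\kappa(f,x)=2\sup_{\|h\|=1}\ \liminf_{t\to0,\ \|k-h\|\to0}\Delta_{f,x,\nabla f(x),t}(k).$$
We put $S_f=\{x:\kappa(f,x)<\infty\}$.

**Remarks.** (1) Clearly $\kappa(f,x)\le2c(f,x)$. Also $\kappa(f,x)\le\|T\|$ if $T$ is an ordinary or generalized Hessian as above. Hence
$$D_f^2\subset L_f\subset S_f,\qquad GD_f^2\subset S_f. \tag{2.1}$$
Our upper bounds will be proved for $S_f$.

(2) Second difference quotients of convex functions are nonnegative, so $S_{f+g}\subset S_f\cap S_g$.

(3) If $\|e\|=1$ and $f-\frac b2\langle e,\cdot\rangle^2$ is convex near $x$, then $\kappa(f,x)\ge b$.

## 3. Countable sections

**Definition 3.1.** A linear subspace $Y\subset H$ is *admissible* if it has infinite algebraic codimension and is the range of a bounded linear operator defined on a Banach space.

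Closed subspaces of infinite codimension are admissible. An operator range of finite codimension is closed, so $l_p\subset l_2$ for $1\le p<2$ and $L^p[0,1]\subset L^2[0,1]$ for $p>2$ are admissible as well. Every $\sigma$-compact set lies in the range of a compact operator, hence in an admissible subspace.

**Theorem 3.1.** *Let $Y\subset H$ be admissible and let $\varepsilon>0$. There is a convex $C^1$ function $f$ on $H$ with $|f-\frac12\|\cdot\|^2|\le\varepsilon$, whose gradient is locally Hölder continuous with every exponent $\alpha<1$, such that*
$$\sum_{z\in x+Y}\frac1{\kappa(f,z)}\le1+\varepsilon\qquad\text{for every }x\in H. \tag{3.1}$$
*In particular, $D_f^2$, $L_f$ and $GD_f^2$ meet every coset of $Y$ in an at most countable set.*

We shall exclude countably many configurations, spending a new orthogonal direction on each. The use of new directions is in the spirit of Preiss and Tišer [11] and of [8].

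*Proof.* Write $Y=T(X)$, with $X$ a Banach space and $T$ bounded. For every finite dimensional $F\subset H$,
$$\inf\{\|T^*e\|:e\perp F,\ \|e\|=1\}=0. \tag{3.2}$$
Otherwise the composition of $T$ with the orthogonal projection onto $F^\perp$ would have an adjoint which is bounded below. It would then be onto, giving $Y+F=H$.

Fix a countable dense subset of $H$. A *configuration* consists of an integer $j\ge1$, finitely many open balls $U_1,\dots,U_m$, and positive rationals $p_1,\dots,p_m$ with sum $p>1$. We require that the balls have centres in the dense set and rational radii, and that the concentric closed balls of twice the radius be disjoint. Enumerate all configurations, and consider the $n$th.

Divide $\mathbb R/\mathbb Z$ into consecutive closed arcs $I_i$ of lengths $p_i/p$. Since $|I_i|<p_i$, there is a smooth probability density on the circle which exceeds $1/p_i$ on $I_i$. Subtracting $1$ and integrating twice, we obtain smooth $1$-periodic functions $\psi_i$ and a number $\theta>0$ such that
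$$1+\psi_i''\ge0\ \text{ everywhere},\qquad 1+\psi_i''(v)\ge1/p_i\ \text{ if }\operatorname{dist}(v,I_i)<\theta. \tag{3.3}$$
Let $\chi_i:H\to[0,1]$ be smooth with bounded first and second derivatives, equal to $1$ on $U_i$ and to $0$ outside the doubled ball. For $0<\delta_n\le1$ and a unit vector $e_n$, put
$$u_n(x)=\delta_n^2\sum_i\chi_i(x)\,\psi_i\Big(\frac{\langle e_n,x\rangle}{\delta_n}\Big),\qquad a_n(x)=\sum_i\chi_i(x)\,\psi_i''\Big(\frac{\langle e_n,x\rangle}{\delta_n}\Big).$$
Then $a_n\ge-1$. There is a constant $C_n$, independent of $\delta_n$ and $e_n$, such that
$$|u_n|+\|\nabla u_n\|\le C_n\delta_n,\qquad\|\nabla^2u_n\|\le C_n,\qquad\|\nabla^2u_n-a_n\,e_n\otimes e_n\|\le C_n\delta_n. \tag{3.4}$$
First choose $\delta_n$ with $C_n\delta_n^{1/n}\le2^{-n}\varepsilon$. Then use (3.2) to choose $e_n$ orthogonal to $e_1,\dots,e_{n-1}$ with
$$j\|T^*e_n\|<\theta\delta_n. \tag{3.5}$$

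Define
$$g=\frac{1+\varepsilon}2\|\cdot\|^2+\sum_{n\ge1}u_n,\qquad f=\frac g{1+\varepsilon}.$$
By (3.4), $f$ is $C^1$ and within $\varepsilon$ of $\frac12\|\cdot\|^2$. The $\alpha$-Hölder seminorm of $\nabla u_n$ is at most $2C_n\delta_n^{1-\alpha}$, which is summable for each $\alpha<1$.

Let $g_N$ be obtained by keeping the terms $n\le N$. From (3.4) and Bessel's inequality,
$$\langle\nabla^2g_N(x)h,h\rangle\ge\|h\|^2+\sum_{n\le N}a_n(x)\langle e_n,h\rangle^2\ge\sum_{n\le N}(1+a_n(x))\langle e_n,h\rangle^2.$$
All terms on the right are nonnegative. Letting $N\to\infty$, we see that $g$ is convex, and that $g-\frac b2\langle e_n,\cdot\rangle^2$ is convex on any ball on which $1+a_n\ge b$.

Suppose (3.1) fails. Then some coset contains distinct points $z_1,\dots,z_m\in S_g$ with $\sum1/\kappa(g,z_i)>1$, where $1/0=\infty$. Choose positive rationals $p_i<1/\kappa(g,z_i)$ with sum greater than $1$. Choose small balls $U_i\ni z_i$, and $j$ such that all $z_i-z_1$ lie in the image under $T$ of the ball of radius $j$. These data form a configuration, say the $n$th.

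Modulo $1$, the number $\langle e_n,z_1\rangle/\delta_n$ lies in some arc $I_i$. For this $i$, (3.5) shows that $\langle e_n,z_i\rangle/\delta_n$ is at distance less than $\theta$ from $I_i$. So $1+a_n\ge1/p_i$ near $z_i$ by (3.3). Hence $\kappa(g,z_i)\ge1/p_i$, contrary to the choice of $p_i$. □

Inequality (3.1) resembles Kraft's inequality for codes and, like it, has a converse.

**Proposition 3.2.** *Let $f$ be continuous and convex on $H$, with $f-\frac12\|\cdot\|^2$ bounded. Let $(v_i)$ be any sequence in $H$, and let $p_i>0$ have sum $p<1$. Then there is $x\in H$ such that $2c(f,x+v_i)\le1/p_i$ for all $i$.*

*Proof.* Put $b=f-\frac12\|\cdot\|^2$ and $f_i=\frac12\|\cdot\|^2+b(\cdot+v_i)$. Then $f_i$ differs from $f(\cdot+v_i)$ by an affine function, and
$$F=\sum p_if_i=\frac p2\|\cdot\|^2+B$$
with $B$ bounded and continuous.

We use the Hilbert space form of the Borwein–Preiss principle [5]: if $G$ is lower semicontinuous and bounded below and $\lambda>0$, then $G+\lambda\|\cdot-w\|^2$ attains its minimum for some $w$. Taking $G=-B$ and $\lambda=(1-p)/2$, we find $x$ and $y$ with
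$$F(x+h)\le F(x)+\langle y,h\rangle+\tfrac12\|h\|^2\qquad(h\in H). \tag{3.6}$$
Let $y_i\in\partial f_i(x)$, and let $y'$ be a subgradient at $x$ of the continuous convex function $F-p_if_i$. Then $p_iy_i+y'\in\partial F(x)$, so this vector equals $y$ by (3.6). Subtracting the subgradient inequality for $y'$ from (3.6) gives
$$p_i\big(f_i(x+h)-f_i(x)-\langle y_i,h\rangle\big)\le\tfrac12\|h\|^2.\qquad\square$$

**Remarks.** (1) Let $Y\neq\{0\}$ and take distinct $v_i\in Y$. We see that the right side of (3.1) cannot be made smaller than $1$, and that for $L_f$ the word "countable" in Theorem 3.1 cannot be replaced by "finite". The exponent $\alpha=1$ is impossible too, since it gives $L_f=H$.

(2) Example 1 of [4, §4] gives, for a finite Borel measure $\mu$, a function with $\mu(L_f)=0$, and it is pointed out there that this says nothing about translates. Since $\mu$ is carried by a $\sigma$-compact set, Theorem 3.1 makes all translates of $L_f$ $\mu$-null whenever $\mu$ has no atoms.

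## 4. Integral functionals

By a *convex integral functional* we mean a continuous function on $L^2=L^2[0,1]$ of the form
$$f(x)=\int_0^1\phi(x(\tau),\tau)\,d\tau. \tag{4.1}$$
Here $\phi:\mathbb R\times[0,1]\to\mathbb R$ is convex in the first variable and measurable in the second, and the integral converges absolutely for all $x\in L^2$. Primes on $\phi$ refer to the first variable.

**Definition 4.1.** The *logarithmic dimension* $\dim_{\log}E$ is the infimum of those $\beta>0$ for which $E$ is null for the Hausdorff measure with gauge $(\log(1/r))^{-\beta}$.

This dimension is invariant under bi-Lipschitz maps. A set of finite logarithmic dimension has Hausdorff dimension zero.

**Theorem 4.1.** *There is a convex integral functional $f$ of class $C^1$ with the following properties for all $d\ge1$.*

(1) *$\dim_{\log}(S_f\cap V)\le d$ for every $d$-dimensional affine subspace $V\subset L^2$.*

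(2) *If $\gamma$ is a $C^{1,\alpha}$ immersion of an open subset of $\mathbb R^d$ into $L^2$, where $0<\alpha\le1$, then $\gamma^{-1}(S_f)$ has Hausdorff dimension zero.*

We regard $\tau$ as a random parameter. The random choice of cells below, and the reduction to finitely many affine maps, follow Kolountzakis' method for the Erdős similarity problem [7].

For $n\ge1$ put
$$\lambda_n=e^{\sqrt n},\qquad\delta_n=e^{-\lambda_n},\qquad\eta_n=\delta_n/n^3.$$
The *blocks* of order $n$ are the intervals $[i\delta_n,(i+1)\delta_n)$, $i\in\mathbb Z$. Divide each into $n^3$ half-open *cells* of length $\eta_n$. On the probability space $[0,1]$, select one cell from each block, uniformly and independently. Let $B_n(\tau)$ be the open $\eta_n$-neighbourhood of the union of the selected cells of order $n$. Define $\phi$ by
$$\phi(0,\tau)=0,\qquad\phi'(v,\tau)=\sum_{n\ge1}n\int_0^v1_{B_n(\tau)}(w)\,dw.$$
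The $n$th term is at most $3n^{-2}(|v|+4)$ in absolute value. So $\phi'(\cdot,\tau)$ is continuous and nondecreasing, and $|\phi'(v,\tau)|\le5(|v|+4)$. Thus (4.1) defines a convex function whose gradient $x\mapsto\phi'(x(\cdot),\cdot)$ is continuous on $L^2$.

Put
$$F_n=\{x\in L^2:x(\tau)\notin B_n(\tau)\text{ for almost all }\tau\}.$$
We claim that
$$S_f\subset\bigcup_m\bigcap_{n\ge m}F_n. \tag{4.2}$$
Indeed, suppose $\Omega=\{\tau:x(\tau)\in B_n(\tau)\}$ has positive measure, and let $h=|\Omega|^{-1/2}1_\Omega$. Let $t_j\to0$ and $k_j\to h$ in norm. Passing to subsequences, we may assume $k_j\to h$ almost everywhere. The integrand of $\Delta_{f,x,\nabla f(x),t_j}(k_j)$ is nonnegative. Since $B_n(\tau)$ is open, it is eventually at least $\frac n2k_j(\tau)^2$ for almost every $\tau\in\Omega$. Fatou's lemma gives $\kappa(f,x)\ge n$, which proves (4.2).

**Lemma 4.2.** *Let $\mathcal A$ be a compact set of injective affine maps $\mathbb R^d\to L^2$. The following holds for all sufficiently large $n$. If $a\in\mathcal A$, and if $\Sigma$ is a $\delta_n$-separated subset of the unit ball of $\mathbb R^d$ with*
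$$\operatorname{dist}(a(t),F_n)<\delta_n\lambda_n^{-d}\qquad(t\in\Sigma),$$
*then $\#\Sigma\le(n^5\lambda_n)^d$.*

*Proof.* Write $a(t)=x+\sum t_ih_i$ and $a_\tau(t)=x(\tau)+\sum t_ih_i(\tau)$. The integral of $\det(h_i(\tau_j))^2$ over $[0,1]^d$ is $d!$ times the Gram determinant of the $h_i$, and so is positive. Hence, for some $\beta>0$, the conditions
$$|\det(h_i(\tau_j))|>\beta,\qquad|x(\tau_j)|<1/\beta,\qquad|h_i(\tau_j)|<1/\beta\quad(1\le i,j\le d) \tag{4.3}$$
hold on a set of measure greater than $\beta$. By Fatou's lemma this measure is lower semicontinuous in $a$, so one $\beta$ serves for all of $\mathcal A$. The estimates below depend only on $d$ and $\beta$.

If the assertion fails, we may assume $\#\Sigma=\lfloor(n^5\lambda_n)^d\rfloor+1$. For $t\in\Sigma$ choose $x_t\in F_n$ within $\delta_n\lambda_n^{-d}$ of $a(t)$. By Chebyshev's inequality,
$$|x_t(\tau)-a_\tau(t)|<\eta_n/2\quad\text{and}\quad x_t(\tau)\notin B_n(\tau)\qquad\text{for all }t\in\Sigma, \tag{4.4}$$
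except on a set of $\tau$ of measure at most $4n^6\lambda_n^{-2d}\,\#\Sigma=o(1)$.

There is a set $\mathcal N$ of $e^{O(\lambda_n)}$ real affine functions such that every affine function with coefficients bounded by $1/\beta$ is within $\eta_n/2$, on the unit ball, of a member of $\mathcal N$. If $\ell\in\mathcal N$ and $\ell(\Sigma)$ meets at least $n^4\lambda_n$ blocks of order $n$, then it misses all selected cells of that order with probability at most
$$(1-n^{-3})^{n^4\lambda_n}\le e^{-n\lambda_n}.$$
So, outside a further set of $\tau$ of measure $o(1)$, every such $\ell(\Sigma)$ meets a selected cell.

For large $n$ we can choose $\tau_1,\dots,\tau_d$ satisfying (4.3) and lying outside both exceptional sets. Let $\ell_j\in\mathcal N$ approximate $a_{\tau_j}$. By (4.4), $\ell_j(\Sigma)$ misses the cells selected at $\tau_j$, so it meets fewer than $n^4\lambda_n$ blocks. Hence $a_{\tau_j}(\Sigma)$ meets at most $3n^4\lambda_n$ blocks.

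The map $t\mapsto(a_{\tau_1}(t),\dots,a_{\tau_d}(t))$ therefore sends $\Sigma$ into at most $(3n^4\lambda_n)^d$ cubes of side $\delta_n$. By (4.3) its inverse has bounded Lipschitz constant, so each cube receives $O(1)$ points. Thus $\#\Sigma=O((n^4\lambda_n)^d)$, a contradiction for large $n$. □

*Proof of Theorem 4.1.* By (4.2) we may replace $S_f$ by $F=\bigcap_{n\ge m}F_n$.

For (1), cover $V$ by countably many images of the unit ball under affine bijections $a:\mathbb R^d\to V$. By Lemma 4.2, for large $n$ the part of $a^{-1}(F)$ in the unit ball is covered by at most $(n^5\lambda_n)^d$ balls of radius $\delta_n$. For $\beta>d$ we have $(n^5\lambda_n)^d\lambda_n^{-\beta}\to0$, and (1) follows.

For (2), let $Q$ be a closed ball in the domain of $\gamma$. Apply the lemma to the maps $t\mapsto\gamma(t_0)+\gamma'(t_0)t$, $t_0\in Q$. Within distance $\delta_{n-1}$ of $t_0$ in $Q$, the error of this approximation to $\gamma$ is $O(\delta_{n-1}^{1+\alpha})$. Since $\lambda_n/\lambda_{n-1}\to1$, the error is eventually less than $\delta_n\lambda_n^{-d}$.

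Let $N_n$ be the least number of balls of radius $\delta_n$, centred in $Q$, which cover $Q\cap\gamma^{-1}(F)$. The lemma gives $N_n\le(n^5\lambda_n)^dN_{n-1}$ for large $n$. Hence $N_n\le\exp(O(n^{3/2}))$, and $N_n\delta_n^s\to0$ for every $s>0$. □

Adding the functions of Theorems 3.1 and 4.1, we obtain the following.

**Corollary 4.3.** *For every admissible $Y\subset L^2$ there is a convex $C^1$ function $f$ on $L^2$ which satisfies (1) and (2) of Theorem 4.1, and for which $S_f$ meets every coset of $Y$ in an at most countable set.*

## 5. A random Cantor set

To show that Theorem 4.1(1) is sharp, we must place affine copies of one Cantor set in many sets of positive measure. Shmerkin and Yavicoli [12] showed that Cantor sets of logarithmic dimension greater than one are avoided by suitable sets of full measure. We need a positive result at dimension one, with the Cantor set chosen at random.

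**Theorem 5.1.** *There is a random compact set $E\subset\mathbb R$, containing $0$, with the following properties.*

(1) *Almost surely there are a Borel probability measure $\mu$ on $E$ and a constant $C$ such that, for all small $r$, every interval $J$ of length $r$ satisfies*
$$\mu(J)\le C\,\frac{(\log\log(1/r))^{12}}{\log(1/r)}.$$

(2) *For each compact $A\subset\mathbb R$ with $|A|>0$, with probability at least $1/64$ there are $a\in\mathbb R$ and $s>0$ such that $a+sE\subset A$.*

The event in (2) depends on $A$, so the theorem does not produce a set which embeds in all $A$.

Let $I=[-\frac12,\frac12]$ and $\Lambda_n=n^{12}2^n$. For $2^m\le k<2^{m+1}$, $m\ge0$, define the *parent* of $k$ to be $k^-=k-2^m$, and its *generation* to be $n(k)=m+100$. The shift by $100$ only serves the numerical estimates. The *ancestors* of $k$ are the nonzero terms among $k^-,(k^-)^-,\dots$. They have distinct generations smaller than $n(k)$.

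Take independent random variables $\rho_k,U_k$ $(k\ge1)$, with $U_k$ uniform on $I$ and $\log(1/\rho_k)$ uniform on $[\Lambda_{n(k)},2\Lambda_{n(k)}]$. As sample space we use the compact product of their ranges. Put
$$t_0=0,\qquad t_k=t_{k^-}+\rho_kU_k,\qquad E=\overline{\{t_k:k\ge0\}}.$$

*Proof of Theorem 5.1(1).* By the Borel–Cantelli lemma, almost surely $|U_k|\ge4^{-n(k)}$ for all large $k$. For a sequence $\omega=(\omega_i)_{i\ge0}$ of zeros and ones, let $t(\omega)\in E$ be the limit of $t_k$ along the indices $k=\sum_{i<m}\omega_i2^i$, $m\to\infty$. If $\omega,\omega'$ first differ at a sufficiently large place $m$, and $n=m+100$, then
$$|t(\omega)-t(\omega')|\ge4^{-n}e^{-2\Lambda_n}-\sum_{j>n}e^{-\Lambda_j}\ge e^{-\Lambda_{n+1}},$$
because $\Lambda_{n+1}-2\Lambda_n\ge2^n$.

Fix sufficiently many initial digits, choose the others by fair coin tossing, and let $\mu$ be the law of $t(\omega)$. An interval of length $r\in[e^{-\Lambda_{n+2}},e^{-\Lambda_{n+1}})$ then has mass $O(2^{-n})$. Since $2^{-n}=4(n+2)^{12}/\Lambda_{n+2}$, the estimate follows. □

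For part (2) we need two lemmas. Given a Borel set $A\subset[0,1]$, define
$$g_{y,r}(u)=1_A(y+ru)\qquad(u\in I,\ y\in\mathbb R,\ r>0),$$
and let $\bar g_{y,r}$ be its mean on $I$. For $l\ge0$, let $P_l$ be the orthogonal projection of $L^2(I)$ which averages over $2^l$ equal subintervals. The first lemma is a form of Calderón's identity.

**Lemma 5.2.** *If $\varphi\in L^2(I)$ is real and $P_l\varphi=0$, then*
$$\int_0^\infty\!\!\int_{\mathbb R}|\langle g_{y,r},\varphi\rangle|^2\,dy\,\frac{dr}r\le2^{-l}\|\varphi\|^2.$$

*Proof.* Extend $\varphi$ by zero and put $\Phi(u)=\int_{-\infty}^u\varphi$. Then $\Phi$ vanishes outside $I$ and at the endpoints of the $2^l$ subintervals. Wirtinger's inequality gives $\pi\|\Phi\|\le2^{-l}\|\varphi\|$. With the Fourier kernel $e^{-2\pi i\xi u}$, Plancherel's theorem shows that the double integral equals
$$|A|\int_0^\infty|\hat\varphi(\xi)|^2\frac{d\xi}\xi=\pi|A|\int_{\mathbb R}|\hat\varphi|\,|\hat\Phi|\le\pi\|\varphi\|\,\|\Phi\|.\qquad\square$$

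**Lemma 5.3.** *For $n\ge100$ there is a Borel set $A^{(n)}\subset A$ with $|A\setminus A^{(n)}|\le6n^{-2}$ such that every $y\in A^{(n)}$ satisfies*
$$\bar g_{y,r}\ge n^{-2}\qquad(0<r\le1), \tag{5.1}$$
$$\int_0^\infty\|(P_L-P_0)g_{y,r}\|^2\frac{dr}r\le n^3L\qquad(L=1,\dots,4^n). \tag{5.2}$$

*Proof.* A compact set of points of $A$ violating (5.1) is covered by finitely many open intervals $J\subset[-\frac12,\frac32]$ with $|A\cap J|<n^{-2}|J|$. We may assume that no point lies in more than two of them. So (5.1) fails on a subset of $A$ of measure at most $4n^{-2}$.

Put $\sigma_l(y)=\int_0^\infty\|(P_{l+1}-P_l)g_{y,r}\|^2\,dr/r$. Applying Lemma 5.2 to the $2^l$ Haar functions of level $l$ gives $\int\sigma_l\le1$. Therefore
$$\sigma=\sum_{0\le l<4^n}\frac{\sigma_l}{l+1}$$
has integral at most $2n$, and $\sigma\le n^3$ outside a set of measure at most $2n^{-2}$. The left side of (5.2) equals $\sum_{l<L}\sigma_l(y)$, which is at most $L\sigma(y)$. □

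*Proof of Theorem 5.1(2).* We apply the second moment method to a multiplicative martingale, in the manner of Kahane and Peyrière [6]. By the density theorem, after an increasing affine map and passage to a subset, we may assume $A\subset[0,1]$ and $|A|\ge\frac12$.

Fix $N>100$. Put $A_N=A$ and, going downwards, $A_n=(A_{n+1})^{(n)}$ for $100\le n<N$. Then $A_n\subset A_{n+1}$ and $|A_{100}|\ge\frac14$. Let $K$ be the last index of generation $N-1$. Give $Z=[0,1]\times[1,e]$ the probability measure $dz=da\,ds/s$, and write $z(t)=a+st$ for $z=(a,s)$.

*Step 1. The first moment.* Let $w_0(z)=1_{A_{100}}(a)$. For $1\le k\le K$ put $n=n(k)$ and $y=z(t_{k^-})$, and form $g=g_{y,s\rho_k}$ with the set $A_{n+1}$. Define
$$w_k(z)=\begin{cases}g(U_k)/\bar g,&y\in A_n,\\0,&y\notin A_n.\end{cases}$$
By (5.1), $0\le w_k\le n^2$. If $w_k(z)\ne0$, then $z(t_k)\in A_{n+1}$.

Write $\mathbb E_k$ for integration over $(\rho_k,U_k)$ alone. Then $\mathbb E_kw_k(z)=1_{A_n}(y)$. This equals $1$ whenever $w_{k^-}(z)\ne0$, because the sets $A_n$ increase. Integrating successively for $k=K,\dots,1$, we find that
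$$W=\int_Z\prod_{k=0}^Kw_k(z)\,dz\qquad\text{satisfies}\qquad\mathbb EW=|A_{100}|\ge\tfrac14. \tag{5.3}$$

*Step 2. Correlations.* For $z,z'\in Z$ and $1\le k\le K$, with $n=n(k)$, put
$$c_k=\big(\mathbb E_k[w_k(z)w_k(z')]-1\big)^+,\qquad\pi_k=n^{-2}2^{-n},\qquad\xi_k=c_k/\pi_k.$$
Then $\sum\pi_k\le1$ and $c_k\le n^2$, and $c_k$ depends only on $z$, $z'$ and $t_{k^-}$. We claim that, for every value of $t_{k^-}$ and every integer $L\ge1$,
$$(dz\otimes dz')\{\xi_k>L/n^2\}\le4^n2^{-L/2}. \tag{5.4}$$

For $L>4^n$ the set is empty, since $\xi_k\le n^42^n$. Let $L\le4^n$, and let $y',g'$ be the objects of Step 1 formed with $z'$. We have $c_k=0$ unless $y,y'\in A_n$. In that case
$$\mathbb E_k[w_k(z)w_k(z')]=\mathbb E_k\frac{\langle g,g'\rangle}{\bar g\,\bar g'},$$
and
$$\langle g,g'\rangle=\bar g\,\bar g'+\langle(P_L-P_0)g,(P_L-P_0)g'\rangle+\langle g,g'-P_Lg'\rangle.$$
The law of $\rho_k$ is $\Lambda_n^{-1}d\rho/\rho$ on its range. So (5.1), (5.2) and the Cauchy–Schwarz inequality give
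$$c_k\le\frac{n^7L}{\Lambda_n}+n^4R,\qquad\text{where }R=\mathbb E_k|\langle g,g'-P_Lg'\rangle|.$$
Equivalently, $\xi_k\le L/n^3+n^62^nR$.

Fix $z'$ and $\rho_k$, and apply Lemma 5.2 to $\varphi=g'-P_Lg'$, which has norm at most $1$. The substitution $y=a+st_{k^-}$, $r=s\rho_k$ turns $da\,ds/s$ into $dy\,dr/r$. Hence $\int_Z|\langle g,\varphi\rangle|^2dz\le2^{-L}$, and consequently $\iint R\,dz\,dz'\le2^{-L/2}$.

If $\xi_k>L/n^2$, then $R>(2n^82^n)^{-1}\ge4^{-n}$. Markov's inequality now proves (5.4).

Let $\Psi_k=e^{\xi_k}1_{\{\xi_k>1\}}$. By (5.4), and since $n\ge100$,
$$\iint\Psi_k\,dz\,dz'\le\sum_{L\ge n^2}e^{(L+1)/n^2}4^n2^{-L/2}\le10\cdot4^n2^{-n^2/2}\le n^{-4n}. \tag{5.5}$$

*Step 3. The second moment.* Fix $z,z'$ and put $v_k=w_k(z)w_k(z')/(1+c_k)$. Then $\mathbb E_kv_k\le1$ and $v_k\le n(k)^4$. Moreover $v_k$ involves only the random variables indexed by $k$ and its ancestors. Jensen's inequality gives
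$$\prod_{k=1}^K(1+c_k)\le\exp\Big(\sum_k\pi_k\xi_k\Big)\le e+\sum_k\pi_k\Psi_k.$$
Since $\mathbb E\prod_jv_j\le1$, it follows that
$$\mathbb E\prod_{k=0}^Kw_k(z)w_k(z')\le e+\sum_k\pi_k\,\mathbb E\Big[\Psi_k\prod_{j=1}^Kv_j\Big]. \tag{5.6}$$

In the $k$th expectation, integrate out those indices $j$ which are not ancestors of $k$, in decreasing order. When $j$ is reached, $v_j$ is the only remaining factor which depends on $(\rho_j,U_j)$, so it contributes at most $1$. There remain $\Psi_k$ and at most $n(k)$ factors, each bounded by $n(k)^4$. So this expectation is at most $n(k)^{4n(k)}\,\mathbb E\Psi_k$.

Integrating (5.6) over $Z\times Z$ and using (5.5), we obtain $\mathbb EW^2\le e+1<4$.

*Step 4. Conclusion.* By (5.3) and the Cauchy–Schwarz inequality,
$$\mathbb P(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac1{64}.$$
Thus, with probability at least $1/64$, some $z\in Z$ maps all of $t_0,\dots,t_K$ into $A$. These last events decrease as $N$ increases, so their intersection also has probability at least $1/64$. On the intersection, compactness of $Z$ and $A$ gives $z\in Z$ with $z(E)\subset A$. □

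## 6. Alexandrov's theorem on the logarithmic scale

We use two known facts about a convex integral functional (4.1). First, $D_f^2$ is dense [4, Corollary 7.8]; see also [13]. Second, since $x\mapsto\phi(x(\cdot),\cdot)$ maps $L^2$ into $L^1$, Krasnosel'skii's theorem [2, Chapter 3] provides $b\in L^1$ and $C$ such that
$$|\phi(v,\tau)|\le b(\tau)+Cv^2\qquad\text{for almost all }\tau\text{ and all }v. \tag{6.1}$$

**Theorem 6.1.** *Let $f$ be a convex integral functional on $L^2[0,1]$, let $O\subset L^2$ be open and nonempty, and let $d\ge1$. There is a $d$-dimensional affine subspace $V$ such that $D_f^2\cap V\cap O$ contains a compact set of logarithmic dimension at least $d$.*

*Proof.* For $M\in\mathbb N$, let $G_M$ be the set of $(v,\tau)\in[0,1]^2$ such that $\phi(\cdot,\tau)$ has a second order expansion at $v$, $|\phi'(v,\tau)|\le M$, and
$$\phi(v+w,\tau)-\phi(v,\tau)-\phi'(v,\tau)w\le Mw^2\qquad(w\in\mathbb R). \tag{6.2}$$
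These sets are measurable, as the conditions can be tested on rational increments. By Alexandrov's theorem on the line and (6.1), their union has full measure. So some $G_M$ contains a compact set $G$ of positive measure. Put $A_\tau=\{v:(v,\tau)\in G\}$.

Fix $x_0\in D_f^2\cap O$. Choose disjoint Borel sets $\Omega_1,\dots,\Omega_d$ of positive measure on which $|A_\tau|>0$. Take them so small that changing $x_0$ on any part of their union to values in $[0,1]$ yields an element of $O$.

Let $E$ be the random set of Theorem 5.1. The condition $a+sE\subset A_\tau$ means that $(a+st_k,\tau)\in G$ for all $k$. It is closed jointly in the sample point and $(\tau,a,s)$. Hence the pairs consisting of a sample point and a value $\tau$ for which it can be met with $s>0$ form a $\sigma$-compact set.

By Theorem 5.1 and Fubini's theorem, for each $i$ there is a realization $E_i$, satisfying Theorem 5.1(1), which embeds in $A_\tau$ for all $\tau$ in a subset of $\Omega_i$ of positive measure. Shrinking $\Omega_i$, we may assume that this holds for all $\tau\in\Omega_i$, with $(a,s)$ in a fixed compact subset of $\mathbb R\times(0,\infty)$. Taking the lexicographically least such pair gives bounded Borel functions $a$ and $s>0$ with
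$$a(\tau)+s(\tau)E_i\subset A_\tau\qquad(\tau\in\Omega_i).$$

Let $\Omega=\bigcup\Omega_i$. Put $x=a$ on $\Omega$ and $x=x_0$ elsewhere, and let $h_i=s1_{\Omega_i}$. The $h_i$ are nonzero and orthogonal. Let $V=x+\operatorname{lin}\{h_1,\dots,h_d\}$, and consider a point $z$ of the compact set
$$x+E_1h_1+\dots+E_dh_d. \tag{6.3}$$
Then $(z(\tau),\tau)\in G$ for $\tau\in\Omega$, and $z=x_0$ off $\Omega$. In particular $z\in O$.

To see that $z\in D_f^2$, split the integral (4.1) into its parts over $\Omega$ and over the complement. The latter has a second order expansion at $z$, obtained by applying the expansion of $f$ at $x_0$ to directions which vanish on $\Omega$. For the former, the linear term is given by the bounded function $1_\Omega\phi'(z(\cdot),\cdot)$. By (6.2), the integrand of the second difference quotient in a direction $h$ lies between $0$ and $Mh^2$. By dominated convergence the quotient tends to
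$$\frac12\int_\Omega\phi''(z(\tau),\tau)\,h(\tau)^2\,d\tau,$$
where $0\le\phi''\le2M$. So $z\in D_f^2$.

Finally, take the product of the measures on $E_1,\dots,E_d$ given by Theorem 5.1(1). For each $\beta<d$ it gives mass at most $(\log(1/r))^{-\beta}$ to sets of sufficiently small diameter $r$. By the mass distribution principle, the set (6.3) has logarithmic dimension at least $d$. □

Theorems 4.1 and 6.1 together determine the exact exponent.

**Corollary 6.2.** *For every $d\ge1$,*
$$\min_f\ \sup_V\ \dim_{\log}(D_f^2\cap V)=d,$$
*where $f$ ranges over the convex integral functionals on $L^2[0,1]$ and $V$ over the $d$-dimensional affine subspaces. The same holds with $L_f$ in place of $D_f^2$.*

**Remarks.** (1) The absence of atoms is essential. If $f=\sum f_n(x_n)$ on $l_2$ and $x\in D_f^2$, then almost every point of each coordinate line through $x$ belongs to $D_f^2$.

(2) Theorem 3.1 makes $L_f$ countable on all lines whose directions lie in a prescribed admissible subspace. We do not know whether some continuous convex function on $H$ achieves this on all lines. By Theorem 6.1 it could not be of the form (4.1).

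## 7. Sard's theorem

Borwein and Noll [4, §8] relate second order differentiability of $f$ to regular values of the resolvent $J_f=(\mathrm{id}+\partial f)^{-1}$. For a convex $C^1$ function $f$, this is a monotone nonexpansive homeomorphism of $H$. Call $J_f(z)$ a *regular value* if $J_f$ has a surjective Gâteaux derivative at $z$, the limits being taken in norm. By the Lax–Milgram lemma, this includes the regular values in both senses considered in [4].

**Proposition 7.1.** *If $f$ is convex and $C^1$ on $H$, then every regular value of $J_f$ belongs to $S_f$.*

*Proof.* Let $x=J_f(z)$, and let the derivative $T$ at $z$ be surjective. By the open mapping theorem there is $M$ such that each unit vector $h$ equals $Tk$ for some $k$ with $\|k\|\le M$. Then $h_t=(J_f(z+tk)-x)/t\to h$, and
$$\nabla f(x+th_t)-\nabla f(x)=t(k-h_t).$$
By convexity, $\Delta_{f,x,\nabla f(x),t}(h_t)\le\langle k-h_t,h_t\rangle$. Letting $t\to0$ gives $\kappa(f,x)\le2M$. □

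For the function of Corollary 4.3, the regular values of the homeomorphism $J_f$ are therefore at most countable in every coset of $Y$. They also have Hausdorff dimension zero in every finite dimensional $C^{1,\alpha}$ submanifold.
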